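\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\col}{\mathrm{col}}
\newcommand{\trim}[2]{\langle #1\rangle_{#2}}

\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{asm}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}
\newtheorem{prob}{\bf Problem}

\begin{document}

\title{A Short Proof of Local Attack Identification and Resilient State
Estimation under Lipschitz Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Kim, Lee, Sandberg, and Johansson on
resilient state estimation by local identification of sensor attacks. The
setting is theirs: the state stays in a compact set, at most $q$ sensors are
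attacked, the other sensors provide partial estimates with known error bounds,
and each sensor group is $2q$-Lipschitz redundant. For state recovery, the
groups must jointly form an injective $C^1$ immersion. Both parts of the theorem
are derived from one inequality, valid for every candidate state. The estimate
is an explicit minimum whose error is bounded directly, so no local inverses
have to be constructed, extended, or composed. Under the same assumptions, the
argument also gives a Lipschitz estimator that needs no identification step.
\end{abstract}

\begin{IEEEkeywords}
Resilient state estimation, sensor attack, redundancy, nonlinear systems.
\end{IEEEkeywords}

\section{Introduction}

A controller that receives its measurements over a network must allow for some
of them being forged. Resilient state estimation asks for an estimate whose
accuracy does not depend on the forged values, provided that at most $q$ of the
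$p$ sensors are affected. The direct approach examines $\binom pq$ sensor
subsets, which is impractical for large systems.

Kim, Lee, Sandberg, and Johansson \cite{KLSJ} showed that, for uniformly
observable nonlinear systems, this search can be carried out inside smaller
groups of sensors. Each group must be redundant, but need not determine the
state. Their main theorem \cite[Theorem~2]{KLSJ} says that a distance test in
each group accepts only accurate data, and that the state is recovered from the
accepted data when the groups jointly form an injective
immersion.\footnote{Statement numbers and comparisons with \cite{KLSJ} refer to
its arXiv version.} This paper gives a simpler proof of that theorem.

\subsection{Related Work}

The need to tolerate the removal of $2q$ sensors is well understood for linear
systems \cite{Fawzi,Chong,Lee}, and corresponds to the minimum distance
condition of coding theory \cite{Mishra}. The part of a vector that can still be
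recovered from linear measurements when this condition fails is characterized in
\cite{Halder}. For nonlinear systems, the use of one observer per sensor is
developed in \cite{Kim19}, assuming that any $p-2q$ sensors determine the state.

The proof in \cite{KLSJ}, which is the only one known to us, has several layers.
The observer errors are split into a bounded part and a sparse part. Redundancy
is restated in terms of sparse perturbations, and is passed on to subfamilies of
sensors. This yields a centralized theorem, which is applied to every group.
Finally, a Lipschitz extension of a local inverse is taken for each group, and
these maps are composed with a global Lipschitz inverse supplied by
\cite[Proposition~1]{Kim19}.

Our tools are classical. Intersecting a selected sensor set with the attack-free
set is the usual minimum distance argument, and appears in the proof of
\cite[Theorem~1]{Kim19}. Our estimate has the form of McShane's formula
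\cite{McShane}, which both \cite{KLSJ} and \cite{Kim19} quote as a way of
extending functions; see \cite{Hong} for its stability under noisy function
values. In Section~\ref{subsec:free}, we use an order statistic of the
residuals, as in robust regression \cite{Rousseeuw}, and the two-point lower
bound of optimal recovery \cite{Micchelli}. A related equivalence between robust
decoding and a restricted isometry property is found in \cite{Keriven}.

\subsection{Contribution}

We prove \cite[Theorem~2]{KLSJ} with its original threshold and error bounds.
Immersions are understood to be $C^1$, as the original proof also requires
(Remark~\ref{rem:smooth}). The simplification comes from comparing the true
state with \emph{every} candidate state, whether or not the candidate fits the
data. At a candidate that fits, the resulting inequality is the identification
statement. Over all candidates, it is a lower bound on McShane's formula
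evaluated at the corrupted data, and the upper bound follows by inserting the
true state. This replaces the layers listed above. The one fact needed about
immersions is proved in a few lines. We quote only the observer estimate that
defines the error bounds in the statement of the theorem.

Two further results follow. The centralized theorem \cite[Theorem~1]{KLSJ} holds
with an error bound that is linear, rather than quadratic, in the redundancy
constant. Also, under the assumptions for state recovery, a single Lipschitz map
estimates the state without any test or switching. With the best choice of its
parameter, its worst-case gain is the smallest possible among static maps, when
the attack-free data share a common error bound.

\subsection{Organization}

Section~\ref{sec:prelim} describes the setting. Section~\ref{subsec:local}
contains the theorem and its complete proof, and Section~\ref{subsec:free} gives
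the estimator without identification. Section~\ref{sec:example} computes the
constants for an example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, and $\col$ stacks vectors. The symbol $\|\cdot\|$
stands for the infinity norm or the matrix norm it induces; an empty stack has
norm zero. If $z$ has blocks $z_i$, then $z_I=\col\{z_i\}_{i\in I}$, and
likewise for maps. The distance from $z$ to a compact set $Z$ is $d(z,Z)$, and
$L(\phi)$ is the least Lipschitz constant of $\phi$. A map is an
\emph{immersion} on $\X\subset\R^n$ if it agrees on $\X$ with a $C^1$ map,
defined near $\X$, whose Jacobian is injective at each point of $\X$.

\subsection{Problem Formulation}

The plant is the smooth system
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad y_i=h_i(x)+a_i+v_i,\quad i\in[p],
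\end{equation}
with bounded scalar input $u$, bounded noises $v_i$, and attack signals $a_i$.
Its state remains in a known compact set $\X\subset\R^n$.

{\bf Attack model:} For a known $q<p$, the unknown set
$I_0:=\{i\in[p]:a_i\equiv0\}$ has at least $p-q$ elements. The other signals
$a_i$ are arbitrary.

\begin{prob}\label{prob:main}
Using $u$ and $y$, estimate $x(t)$ with an error bound that is independent of
the attack signals.
\hfill$\square$
\end{prob}

\subsection{Preliminaries}

We recall how the local estimates of \cite{KLSJ} are produced. Let $A_i$ be the
$n_i\times n_i$ matrix with ones on the superdiagonal and zeros elsewhere, and
let $b_i=[0,\dots,0,1]^\top$ and $c_i=[1,0,\dots,0]$.

\begin{asm}\label{asm:uniform}
For each $i\in[p]$, there is a smooth change of coordinates on $\R^n$ whose
first $n_i$ components $z_i=\Phi_i(x)$ obey
\[
\dot z_i=A_iz_i+b_i\alpha_i(z_i)+\beta_i(z_i)u,\qquad h_i(x)=c_iz_i,
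\]
where the $k$-th entry of $\beta_i$ depends only on the first $k$ entries of
$z_i$.
\hfill$\square$
\end{asm}

As in \cite{Kim19}, the functions $\alpha_i$ and $\beta_i$ are made globally
Lipschitz by changing them outside a box containing $\Phi_i(\X)$. Sensor $i$
drives the observer
\begin{equation}\label{eq:observer}
\dot{\hat z}_i=A_i\hat z_i+b_i\alpha_i(\hat z_i)+\beta_i(\hat z_i)u
-Q_i^{-1}c_i^\top(c_i\hat z_i-y_i),
\end{equation}
where $\hat z_i(0)\in\Phi_i(\X)$ and $Q_i$ is the positive definite solution of
$\theta_iQ_i+A_i^\top Q_i+Q_iA_i=c_i^\top c_i$.

\begin{prop}[{\cite{Gauthier}, \cite[Lemma~1]{Kim19}}]\label{prop:observer}
Under Assumption~\ref{asm:uniform}, for each sufficiently large $\theta_i$ there
are constants $\eta_i,\epsilon_i$ such that $a_i\equiv0$ implies
$\|\hat z_i(t)-\Phi_i(x(t))\|\le\delta_i(t)$ for all $t\ge0$, where
\[
\delta_i(t):=\max\Big\{2\eta_ie^{-\theta_it/8}\max_{w\in\X}\|\Phi_i(w)\|,\
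\epsilon_i\Big\}.
\]
\end{prop}

Let $P_1,\dots,P_l$ be sensor groups that cover $[p]$. They may overlap, and
each has at least $q$ elements, so that $q$ can be discarded. Given Lipschitz
maps $T_i^j$ on $\R^{n_i}$, for $i\in P_j$, set
\begin{gather*}
\hat\xi_i^j(t):=T_i^j(\hat z_i(t)),\qquad \Psi_i^j:=T_i^j\circ\Phi_i,\\
\delta^j(t):=\max_{i\in P_j}L(T_i^j)\delta_i(t),\qquad
\delta(t):=\max_{j\in[l]}\delta^j(t).
\end{gather*}
We write $\Psi^j=\col\{\Psi_i^j\}_{i\in P_j}$ and $\Psi=\col\{\Psi^j\}_{j=1}^l$,
and stack $\hat\xi^j$ and $\hat\xi$ in the same way. By construction,
\begin{equation}\label{eq:data}
\|\hat\xi_i^j(t)-\Psi_i^j(x(t))\|\le\delta^j(t),\qquad i\in P_j\cap I_0 .
\end{equation}
The dynamics enter the rest of the paper only through \eqref{eq:data}.

\section{Main Results}

\subsection{Local Attack Identification and State Recovery}\label{subsec:local}

The redundancy condition and the test are those of \cite{KLSJ}.

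\begin{defn}
The map $\Psi^j$ is \emph{$2q$-Lipschitz redundant}, with constant $M_j\ge0$, if
\begin{equation}\label{eq:redundant}
\|\Psi^j(w)-\Psi^j(x)\|\le M_j\|\Psi^j_J(w)-\Psi^j_J(x)\|
\end{equation}
whenever $w,x\in\X$ and $J\subset P_j$ omits at most $2q$ indices.
\hfill$\square$
\end{defn}

A \emph{selection} is a tuple $I=(I_1,\dots,I_l)$ with $I_j\subset P_j$ and
$|I_j|=|P_j|-q$. We put $\Psi_I=\col\{\Psi^j_{I_j}\}_{j=1}^l$ and
$\hat\xi_I=\col\{\hat\xi^j_{I_j}\}_{j=1}^l$. The set $I_j$ \emph{passes} at time
$t$ if
\begin{equation}\label{eq:test}
d\big(\hat\xi^j_{I_j}(t),\Psi^j_{I_j}(\X)\big)\le\delta^j(t).
\end{equation}

We need one standard fact, which is also contained in
\cite[Proposition~1]{Kim19}. The local step below is the first step in the usual
proof of the inverse function theorem \cite[Theorem~9.24]{Rudin}.

\begin{lem}\label{lem:immersion}
If $\Psi$ is an injective immersion on the compact set $\X$, then there is
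$C\ge0$ such that
\begin{equation}\label{eq:lower}
\|w-x\|\le C\|\Psi(w)-\Psi(x)\|,\qquad\forall w,x\in\X.
\end{equation}
\end{lem}

{\it Proof:}
Since $\X\times\X$ is compact, it suffices to find a constant near each pair
$(w^\circ,x^\circ)$. If $w^\circ\ne x^\circ$, then
$\Psi(w^\circ)\ne\Psi(x^\circ)$, and continuity provides one. If
$w^\circ=x^\circ$, let $B$ be a left inverse of $D\Psi(x^\circ)$. The $C^1$ map
$x\mapsto x-B\Psi(x)$ has zero Jacobian at $x^\circ$, so it is
$\frac12$-Lipschitz on a ball around $x^\circ$. On that ball,
$\|w-x\|\le\frac12\|w-x\|+\|B\|\|\Psi(w)-\Psi(x)\|$, so $2\|B\|$ works.
\hfill$\blacksquare$

\begin{thm}[{cf.\ \cite[Theorem~2]{KLSJ}}]\label{thm:main}
Let $x(t)\in\X$ and \eqref{eq:data} hold for all $t\ge0$, with $|I_0|\ge p-q$.
Let each $\Psi^j$ be $2q$-Lipschitz redundant with constant $M_j$, and let $I$
be a selection.
\begin{enumerate}
\item If $I_j$ does not pass at time $t$, then $I_j\not\subset I_0$. If it
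passes, then
\begin{equation}\label{eq:identified}
\|\hat\xi^j_{I_j}(t)-\Psi^j_{I_j}(x(t))\|\le(2M_j+1)\delta^j(t).
\end{equation}
\item Suppose also that $\Psi$ is an injective immersion on $\X$, or only that
\eqref{eq:lower} holds. Then there is a globally defined Lipschitz map $\psi$,
depending on $I$ but not on time, the trajectory, or the attack, such that
\begin{equation}\label{eq:recovered}
\|\psi(\hat\xi_I(t))-x(t)\|\le L(\psi)\delta'(t)
\end{equation}
whenever $I_1,\dots,I_l$ pass at time $t$, where
$\delta'(t):=\max_j(2M_j+1)\delta^j(t)$. For some selection, this is the case at
every $t\ge0$.\hfill$\square$
\end{enumerate}
\end{thm}

Part 1) says that the test raises no false alarm, and that an attack which
escapes it is comparable in size to the noise. Part 2) is stated in \cite{KLSJ}
for some selection. We state it for every selection that passes, because this is
what solves Problem~\ref{prob:main} when $I_0$ is unknown.

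{\it Proof of Theorem~\ref{thm:main}:}
Fix $t$ and omit it from the notation. For a candidate state $w\in\X$, let
\[
\rho_j(w):=\|\hat\xi^j_{I_j}-\Psi^j_{I_j}(w)\|,\qquad
\rho(w):=\max_j\rho_j(w).
\]
The set $J=I_j\cap I_0$ omits at most $2q$ indices of $P_j$. The vector
$\hat\xi^j_J$ lies within $\rho_j(w)$ of $\Psi^j_J(w)$, and within $\delta^j$ of
$\Psi^j_J(x)$. Hence \eqref{eq:redundant} gives
\begin{equation}\label{eq:key}
\|\Psi^j(w)-\Psi^j(x)\|\le M_j\big(\rho_j(w)+\delta^j\big),
\quad\forall w\in\X .
\end{equation}

1) If $I_j\subset I_0$, then $\rho_j(x)\le\delta^j$, so $I_j$ passes. If $I_j$
passes, then $\rho_j(w)\le\delta^j$ for some $w\in\X$, and by \eqref{eq:key},
\[
\rho_j(x)\le\rho_j(w)+\|\Psi^j(w)-\Psi^j(x)\|\le(2M_j+1)\delta^j .
\]

2) With $C$ from \eqref{eq:lower}, put $K:=C\max_jM_j$ and define
\begin{equation}\label{eq:psi}
\psi_k(\zeta):=\min_{w\in\X}\big\{w_k+K\|\zeta-\Psi_I(w)\|\big\},\quad k\in[n].
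\end{equation}
Each $\psi_k$ is a minimum of $K$-Lipschitz functions and differs from
$K\|\zeta\|$ by a bounded amount, so $L(\psi)=K$.\footnote{If $\zeta$ has no
entries, then \eqref{eq:redundant} makes $\Psi$ constant. In this case $\X$ is a
point, and we take $C=0$.} By \eqref{eq:lower} and \eqref{eq:key}, every
$w\in\X$ satisfies $x_k-w_k\le K(\rho(w)+\delta)$. This bounds the minimum at
$\zeta=\hat\xi_I$ from below, and the choice $w=x$ bounds it from above:
\begin{equation}\label{eq:sandwich}
-K\delta\le\psi_k(\hat\xi_I)-x_k\le K\rho(x).
\end{equation}
We have $\delta\le\delta'$, and part 1) gives $\rho(x)\le\delta'$ when all $I_j$
pass. This proves \eqref{eq:recovered}. Finally, since
$|P_j\cap I_0|\ge|P_j|-q$, we can choose all $I_j$ inside $I_0$, and these sets
pass at every time.
\hfill$\blacksquare$

\begin{rem}
The constant $L(\psi)=K$ in \eqref{eq:recovered} is the same product that bounds
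the Lipschitz constant of the composite map in \cite{KLSJ}. Applying
\eqref{eq:sandwich} to exact data shows that $\psi(\Psi_I(x))=x$ on $\X$,
although the proof does not use this. For a selection inside $I_0$, we have
$\rho(x)\le\delta$, so \eqref{eq:sandwich} gives \eqref{eq:recovered} with
$\delta$ in place of $\delta'$.
\hfill$\square$
\end{rem}

\begin{rem}\label{rem:smooth}
The definition of an immersion in \cite{KLSJ} mentions only differentiability.
Continuity of the derivative is implicit there, since the proof passes through a
Lipschitz left inverse of $\Psi$, which may otherwise fail to exist. For
example, $F(s)=\int_0^s(1+\tau^2-\cos(1/\tau))\,d\tau$ has a positive derivative
everywhere on $[-1,1]$, with $F'(0)=1$, but $F'(1/(2\pi m))\to0$ as the integer
$m$ grows. A Lipschitz left inverse implies \eqref{eq:lower}, so
Theorem~\ref{thm:main} covers every case that the original proof covers.
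\hfill$\square$
\end{rem}

The centralized result \cite[Theorem~1]{KLSJ} was not needed above. It follows
from the same argument, with no injectivity assumption, and its bound
$(2M^2+M)\delta$ can be improved.

\begin{cor}
Let $\Phi=\col\{\Phi_i\}_{i=1}^p$ be $2q$-Lipschitz redundant with constant $M$.
Let $\hat z=\Phi(x)+r+e$, where $x\in\X$, $\|r\|\le\delta$, and $e$ has at most
$q$ nonzero blocks. For $I\subset[p]$ with $|I|=p-q$, the test
$d(\hat z_I,\Phi_I(\X))\le\delta$ holds if $e_I=0$, and hence for some $I$.
Whenever it holds,
\begin{align*}
\|\hat z_I-\Phi_I(x)\|&\le(2M+1)\delta,\\
\|\psi^I(\hat z_I)-\Phi(x)\|&\le\min\{2M+1,3\}\,M\delta,
\end{align*}
where the map $\psi^I$ is independent of the data and $L(\psi^I)=M$.
\hfill$\square$
\end{cor}

{\it Proof:}
Apply the proof of Theorem~\ref{thm:main} to the single group $[p]$, with
$I_0=\{i:e_i=0\}$. In \eqref{eq:psi}, replace $K$ by $M$ and $w_k$ by the $k$-th
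scalar entry of $\Phi(w)$. Then \eqref{eq:key} alone places every entry of
$\psi^I(\hat z_I)-\Phi(x)$ between $-M\delta$ and
$M\rho(x)\le M(2M+1)\delta$. Inserting a point $w$ with $\rho(w)\le\delta$ into
the minimum gives the further upper bound $2M\delta+M\delta$, again by
\eqref{eq:key}.
\hfill$\blacksquare$

\subsection{Resilient State Estimation Without Identification}\label{subsec:free}

The lower bound in \eqref{eq:sandwich} did not use the test. We may therefore
let each candidate $w$ discard the $q$ sensors that suit it least.

For a stack $\zeta=(\zeta_i^j)$ and an integer $m\ge0$, define
\[
\trim{\zeta}{m}:=\min_{S\subset[p],\,|S|\le m}\
\max_{j\in[l],\ i\in P_j\setminus S}\|\zeta_i^j\|,
\]
where an empty maximum is zero. For $m<p$, this is the $(m+1)$-th largest of the
$p$ numbers $\max_{j:\,i\in P_j}\|\zeta_i^j\|$, so it is computed by sorting.
Taking the union of two discarded sets shows that
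\begin{equation}\label{eq:triangle}
\trim{\zeta\pm\zeta'}{m+m'}\le\trim{\zeta}{m}+\trim{\zeta'}{m'} .
\end{equation}
Consider the condition
\begin{equation}\label{eq:stable}
\|w-x\|\le\kappa\,\trim{\Psi(w)-\Psi(x)}{2q},\qquad\forall w,x\in\X .
\end{equation}
Under the assumptions of Theorem~\ref{thm:main}.2, it holds with $\kappa=K$, by
\eqref{eq:lower} and by \eqref{eq:redundant} with $J=P_j\setminus S$.

\begin{thm}\label{thm:free}
Let $\kappa\ge0$.
\begin{enumerate}
\item If \eqref{eq:stable} holds, then the map $\psi^*$ with entries
\begin{equation}\label{eq:psistar}
\psi_k^*(\zeta):=\min_{w\in\X}\big\{w_k+\kappa\,\trim{\zeta-\Psi(w)}{q}\big\}
\end{equation}
is $\kappa$-Lipschitz and satisfies, for all $\zeta$ and all $x\in\X$,
\begin{equation}\label{eq:gain}
\|\psi^*(\zeta)-x\|\le\kappa\,\trim{\zeta-\Psi(x)}{q}.
\end{equation}
\item If any map, Lipschitz or not, satisfies \eqref{eq:gain} in place of
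$\psi^*$, then \eqref{eq:stable} holds.\hfill$\square$
\end{enumerate}
\end{thm}

By \eqref{eq:data}, part 1) gives
$\|\psi^*(\hat\xi(t))-x(t)\|\le\kappa\delta(t)$ for all $t\ge0$, and the
estimator does not need to know $\delta(t)$. By part 2), the least $\kappa$ in
\eqref{eq:stable} is the best gain that a static map can achieve in
\eqref{eq:gain}. No optimality is claimed among estimators that use past data or
sensor-dependent error bounds.

{\it Proof of Theorem~\ref{thm:free}:}
1) The Lipschitz property follows from \eqref{eq:triangle} with $m=q$ and
$m'=0$. By \eqref{eq:stable} and \eqref{eq:triangle}, every $w\in\X$ satisfies
\[
x_k-w_k\le\kappa\,\trim{\zeta-\Psi(w)}{q}+\kappa\,\trim{\zeta-\Psi(x)}{q}.
\]
Thus $\psi_k^*(\zeta)-x_k\ge-\kappa\trim{\zeta-\Psi(x)}{q}$, and the choice
$w=x$ gives the matching upper bound.

2) Given $w,x\in\X$, let $2s=\trim{\Psi(w)-\Psi(x)}{2q}$. Split a minimizing set
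$S$ into disjoint sets $S_1,S_2$ of size at most $q$. Let $\zeta$ agree with
$\Psi(x)$ on the sensors in $S_1$, with $\Psi(w)$ on those in $S_2$, and with
$(\Psi(w)+\Psi(x))/2$ on the rest. Then $\trim{\zeta-\Psi(x)}{q}\le s$ and
$\trim{\zeta-\Psi(w)}{q}\le s$. The value of the map at $\zeta$ is within
$\kappa s$ of both $x$ and $w$, so $\|w-x\|\le2\kappa s$.
\hfill$\blacksquare$

\begin{rem}
As in \cite[Corollary~1]{KLSJ}, one may use a finite set $\X_\Delta\subset\X$
such that $d(x,\X_\Delta)\le\Delta$ on $\X$. Restricting the minimum in
\eqref{eq:psistar} to $\X_\Delta$ preserves the lower bound. Inserting the
sample nearest to $x(t)$ then bounds the error by
$\kappa\delta(t)+(1+\kappa L(\Psi|_\X))\Delta$. Each sample requires one sort of
$p$ numbers, and no sensor subsets are enumerated online. However, the number of
samples is typically exponential in $n$, and a valid $\kappa$ must be found
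beforehand.
\hfill$\square$
\end{rem}

\section{Numerical Example}\label{sec:example}

We compute the constants for the example in \cite[Section~IV]{KLSJ}. There,
$\X=\{x\in\R^3:\|x\|\le\frac12\}$, $q=4$, and the two groups are
\begin{align*}
\Psi_i^1(x)&=x_1-\tfrac12x_3^2+\tfrac{i}{10}x_2,&&i=1,\dots,10,\\
\Psi_i^2(x)&=\tfrac12(x_3-\sin x_2),&&i=11,\dots,20.
\end{align*}
The outputs themselves serve as local estimates, with $\delta^1=\delta^2=0.01$.

The increment $\Psi^1_m(w)-\Psi^1_m(x)$ is affine in $m$. Recovering it from two
indices $i<i'$ multiplies the norm by at most
$(|m-i|+|m-i'|)/(i'-i)\le17$, and this factor is attained for
$(i,i',m)=(1,2,10)$. The least constants are thus $M_1=17$ and $M_2=1$, which
give $\delta'=0.35$. Comparing the states $(0,0,\pm\frac12)$ shows that every
left inverse $\psi$ of $\Psi_I$ has $L(\psi)\ge2$. The bound in
\eqref{eq:recovered} is therefore at least $0.7$.

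For Theorem~\ref{thm:free}, let $s=\trim{\Psi(w)-\Psi(x)}{8}$. After eight
sensors are discarded, at least two remain in each group. Those of the first
group give $|w_2-x_2|\le20s$ and bound the increment of $x_1-\frac12x_3^2$ by
$19s$. The second group then gives $|w_3-x_3|\le22s$, and so
$|w_1-x_1|\le19s+11s$. Hence \eqref{eq:stable} holds with $\kappa=30$. The
estimator \eqref{eq:psistar} has error at most $0.3$ at all times, under any
attack on four sensors.

\section{Conclusion}\label{sec:conclusion}

We have derived the local identification and recovery theorem of \cite{KLSJ}
from the single inequality \eqref{eq:key}. Used at one candidate state, it
justifies the test. Used at all candidates, together with
Lemma~\ref{lem:immersion}, it bounds the error of an explicit estimate. The
second use also shows that, under the same assumptions, the identification step
can be omitted when only the state is wanted. Evaluating the estimate
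efficiently in high state dimension is not addressed here.

\end{document}
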